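# Polylogarithmic null-step bounds for a DC proximal bundle method in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaudioso, Giallombardo, Miglionico and Bagirov proved that their proximal bundle method DCPCA reaches a $\theta$-critical point of a nonsmooth difference-of-convex (DC) function in finitely many iterations, provided the initial level set is bounded. We bound the number of iterations of the unmodified method, assuming only a finite optimality gap $\Delta$ and a bound on the difference between subgradients of the two components at nearby points. For fixed dimension $n$, subgradient bound and algorithmic parameters, at most $O(\log^{n+1}(1/\theta))$ null steps occur in a row as $\theta\to0$, whereas the standard analysis of bundle methods gives $O(1/\theta)$. The method therefore stops within $O((1+\Delta/\theta)\log^{n+1}(1/\theta))$ iterations. No smoothness, polyhedrality or growth condition is needed. For $n\ge3$ we construct instances that attain both bounds up to constant factors when $7\theta\le\Delta\le\theta^{1-c}$, where $c>0$ depends on $n$. In particular, the exponent $n+1$ cannot be lowered in these dimensions.

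**Keywords** DC optimization · Bundle method · Cutting plane · Null step · Iteration complexity

**Mathematics Subject Classification** 90C26 · 65K05 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex, possibly nonsmooth, and accessible through their values and subgradients.

Several bundle methods exploit the DC structure of (1). Those of [9] and [5] find approximate critical points, and the double bundle method [10] finds approximate Clarke stationary points. In [16] the size of the bundles is kept bounded, and directional stationarity is obtained when $f_2$ has a finite max structure. Our starting point is Theorem 1 of [5]. It states that the algorithm DCPCA meets its stopping test, with tolerance $\theta$, after finitely many iterations if the initial level set is bounded. The proof treats null steps by compactness and does not estimate their number.

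Such estimates are known for convex problems [2,3,11,13]. For Lipschitz functions, the standard argument allows $O(1/\theta)$ null steps between two serious steps. Applied to DCPCA, it leads to $O(\theta^{-2})$ iterations. Better estimates use further structure, such as Hölder smoothness [14], or polyhedrality with constants that depend on the polyhedron [4].

In fixed dimension, the ellipsoid method solves a convex subproblem with logarithmically many evaluations [15]. It does so by querying the centre of a localization set. A bundle method instead queries a minimizer of its regularized model, and the resulting cut may remove almost no volume. To our knowledge, no polylogarithmic bound was available for this rule on general convex functions.

In this paper we prove such a bound and determine its order. With the dimension, the subgradient bound and the parameters other than $\theta$ held fixed, the results are the following.

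- DCPCA makes $O(\log^{n+1}(1/\theta))$ consecutive null steps and $O((1+\Delta/\theta)\log^{n+1}(1/\theta))$ iterations, where $\Delta$ bounds the initial optimality gap (Theorem 1). The hypothesis is weaker than that of [5].
- For $n\ge3$ both estimates are attained, as long as $\Delta/\theta$ lies between $7$ and a small power of $1/\theta$ (Theorem 2).
- For $n\ge6$, a lower bound of Ou [17] implies that DCPCA is optimal among randomized methods, up to logarithmic factors, on the class specified in Corollary 1.

Some ideas in the proofs have earlier counterparts. In one dimension, geometric progress from exact cuts underlies Radzik's analysis of Newton's method [18]. Lemma 1 is a volume argument of the kind used to bound the eluder dimension of linear functions [19]. Singling out a dominant basic variable recalls Ye's analysis of Dantzig's rule [20]. The counter in Lemma 4 is in the spirit of Klee–Minty cubes and deformed products [1,12].

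Section 2 states the assumptions and a lemma on matrices of low rank. Section 3 applies the lemma to cutting-plane models. We recall the algorithm in Sect. 4 and bound its iterations in Sect. 5. Section 6 constructs the worst-case instances, and Sect. 7 concludes.

## 2 Preliminary results

Let $x_0$ be the starting point and $S_0=\{x: f(x)\le f(x_0)\}$. The norm $\|\cdot\|$ is Euclidean, and $\partial_\alpha$ denotes the $\alpha$-subdifferential.

**Definition 1** A point $x$ is *$\theta$-critical* if there exist $\alpha\ge0$, $g^{(1)}\in\partial_\alpha f_1(x)$ and $g^{(2)}\in\partial f_2(x)$ such that $\|g^{(1)}-g^{(2)}\|^2+\alpha\le\theta$.

In the following assumption, $\eta>0$ is the closeness parameter of the algorithm.

**Assumption A** There are finite constants $\Delta$ and $G>0$ such that $f(x_0)-\inf f\le\Delta$ and

$$\|g^{(1)}-g^{(2)}\|\le G\quad\text{whenever } x\in S_0,\ \|y-x\|\le\eta,\ g^{(1)}\in\partial f_1(y),\ g^{(2)}\in\partial f_2(x).$$

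Assumption A holds when $S_0$ is bounded, because finite convex functions are continuous and have bounded subgradients on bounded sets.

Throughout, $T_n=(4n+4)^{2n+4}$.

**Lemma 1** *Let $M$ be a $Q\times Q$ matrix of rank at most $n+2$, with entries bounded in absolute value by $\Lambda\ge1$. Suppose that*

$$M_{rr}=1,\qquad M_{ri}\le0\ \ (r<i),\qquad |M_{ri}|\le n\ \ (r>i).$$

*Then $Q\le T_n\,(1+(n+2)\log_2\Lambda)$.*

*Proof* Put $p=n+2$ and $T=T_n$. Let $b_1,\dots,b_Q$ be the columns of $M$ and let $E$ be their span. For $1\le t\le Q$, define a norm on $E$ by

$$\|x\|_{(t)}=\max\Big\{\|x\|_\infty/\Lambda,\ \max_{r\ge t}|x_r|\Big\},$$

and let $B_t$ be its unit ball. Then $B_1\subseteq\dots\subseteq B_Q\subseteq\Lambda B_1$. We show that the volume of $B_t$ in $E$ at least doubles every $T$ steps.

Let $T<t\le Q$. The $T+1$ vectors $b_{t-T},\dots,b_t$ have $\|\cdot\|_{(t)}$-norm at most $n$. By comparison of volumes, a ball of radius $n$ in $E$ contains at most $(1+16np)^p\le T$ points whose mutual distances are at least $1/(8p)$. Hence there are indices $t-T\le i<j\le t$ such that

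$$x=8p\,(b_i-b_j)\in B_t .$$

Its $i$th coordinate is $x_i=8p(1-M_{ij})\ge8p$.

By convexity and symmetry, the five sets

$$\Big(1-\frac1{2p}\Big)B_{t-T}+\frac{s}{4p}\,x,\qquad s=-2,\dots,2,$$

lie in $B_t$. They are disjoint, because the $i$th coordinate is bounded by $1$ in absolute value on $B_{t-T}$. Each has at least half the volume of $B_{t-T}$, since $(1-\frac1{2p})^p\ge\frac12$. Thus $\operatorname{vol}B_t\ge2\operatorname{vol}B_{t-T}$.

Since $\operatorname{vol}B_Q\le\Lambda^p\operatorname{vol}B_1$, we obtain $\lfloor (Q-1)/T\rfloor\le p\log_2\Lambda$, and the claim follows. □

## 3 The cutting-plane model

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and let $\psi$ be a proper closed convex function. In the application, $\psi=\frac12\|\cdot\|^2$. We start from a nonempty finite family of affine minorants $\ell_j$ of $\varphi$, indexed by nonpositive integers. For $k=1,\dots,N+1$ put

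$$\varphi_k=\max_{j<k}\ell_j,\qquad d_k=\arg\min\,(\varphi_k+\psi),\qquad v_k=\varphi_k(d_k),$$

and assume that each minimizer exists and is unique. For $1\le k\le N$, the new cut $\ell_k$ is an affine minorant of $\varphi$ satisfying

$$\ell_k(d_k)=\varphi(d_k),\qquad h_k:=\varphi(d_k)-v_k>0. \tag{2}$$

**Proposition 1** *Let $\Lambda\ge1$, and suppose that $|\ell_r(d_i)-v_i|\le\Lambda h_i$ for all $1\le r,i\le N$. Then*

$$N\le\big[1+T_n(1+(n+2)\log_2\Lambda)\big]^{n+1}.$$

*Proof* For every cut $\ell_r$ and every $1\le i\le N$, let

$$M_{ri}=\frac{\ell_r(d_i)-v_i}{h_i}.$$

The entry $M_{ri}$ is the scalar product of a vector depending only on $r$ with $(d_i,1,v_i)/h_i$. Hence $M$ has rank at most $n+2$. From (2), the inequality $\ell_r\le\varphi$ and the definition of $v_i$, we have

$$M_{ii}=1,\qquad M_{ri}\le1\ \text{ for all } r,\qquad M_{ri}\le0\ \text{ for } r<i. \tag{3}$$

For $0\le s\le N$, define

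$$D(s)=\{r:\ s<r\le N,\ \ M_{ri}\ge-n\ \text{ for all } s<i\le r\}.$$

Lemma 1 applies to the principal submatrix indexed by $D(s)$. Therefore

$$|D(s)|\le Q:=T_n(1+(n+2)\log_2\Lambda).$$

Draw an arc from each $s$ to every element of $D(s)$. We claim that every $k\in\{1,\dots,N\}$ can be reached from $0$ along at most $n+1$ arcs. The claim gives $N\le Q+\dots+Q^{n+1}\le(1+Q)^{n+1}$, as required.

Let $z_k=v_k+\psi(d_k)$. These optimal values are strictly increasing. Indeed, they are nondecreasing, and $z_{k+1}=z_k$ would imply $d_{k+1}=d_k$ by uniqueness. This is impossible because $\varphi_{k+1}(d_k)>v_k$.

Fix $k$. The optimality condition at $d_{k+1}$ and Carathéodory's theorem give a set $J$ of at most $n+1$ indices, none larger than $k$, and positive weights $\lambda_j$ with sum $1$, such that

$$\sum_{j\in J}\lambda_j\ell_j(d)+\psi(d)\ge z_{k+1}\qquad\text{for all } d.$$

Taking $d=d_i$ and using $z_{k+1}>z_i$, we obtain

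$$\sum_{j\in J}\lambda_jM_{ji}>0,\qquad 1\le i\le k. \tag{4}$$

The case $i=k$, together with (3), shows that $k\in J$.

Now let $0\le s<k$. Among the elements of $J$ that exceed $s$, choose an index $r$ of largest weight. If $s<i\le r$, the terms of (4) with $j\le s$ are nonpositive. Apart from the term $j=r$, at most $n$ terms remain, and each is at most $\lambda_r$ by (3). Hence

$$\lambda_rM_{ri}+n\lambda_r>0,$$

which proves that $r\in D(s)$.

Start at $s=0$ and repeat this choice. The resulting path visits increasing elements of $J$ and ends at $k$. It has at most $|J|\le n+1$ arcs, which proves the claim. □

*Remark 1* When $\psi$ is the indicator of a compact convex set $X$, the process is Kelley's method [8]. Suppose that $X$ has diameter $R$, that all cuts are linearizations at points of $X$, and that subgradients on $X$ have norm at most $L$. Then $|\ell_r(d_i)-v_i|\le2LR$. If the subproblems have unique solutions, Proposition 1 shows that a gap $h_k\le\gamma$ occurs within $O(\log^{n+1}(2+LR/\gamma))$ iterations, for fixed $n$.

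## 4 The algorithm

We recall Algorithm 1 of [5] in compact notation. At the current iterate $x_k$, a subgradient $g_k^{(2)}\in\partial f_2(x_k)$ is held fixed. Put

$$\varphi(d)=f_1(x_k+d)-f_1(x_k)-g_k^{(2)\top}d .$$

This function is convex and satisfies

$$\varphi(0)=0,\qquad \varphi(d)\ge f(x_k+d)-f(x_k). \tag{5}$$

The bundle $\mathcal B_1$ contains linearizations of $f_1$, with slopes $g_i^{(1)}$ and errors $\alpha_i\ge0$ at $x_k$. One of them is taken at $x_k$ itself. They define the model

$$\check\varphi=\max_i\ell_i\le\varphi,\qquad \ell_i(d)=u_i^\top d-\alpha_i,\qquad u_i=g_i^{(1)}-g_k^{(2)}.$$

The main direction and predicted reduction are

$$\bar d=\arg\min_d\ \big\{\check\varphi(d)+\tfrac12\|d\|^2\big\},\qquad \bar v=\check\varphi(\bar d). \tag{6}$$

Let $-w$ be the optimal value in (6). By duality,

$$w=\min\big\{\tfrac12\|u\|^2+\alpha:\ (u,\alpha)\in\operatorname{conv}\{(u_i,\alpha_i)\}\big\}. \tag{7}$$

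The minimizer $(\bar u,\bar\alpha)$ satisfies $\bar d=-\bar u$ and $\bar v=-\|\bar u\|^2-\bar\alpha$. Thus $|\bar v|\le\theta$ certifies that $x_k$ is $\theta$-critical. Using the cut at $x_k\in S_0$ and Assumption A, we also have

$$\|\bar d\|^2\le|\bar v|,\qquad w\le|\bar v|\le2w\le G^2. \tag{8}$$

The bundle $\mathcal B_2$ contains the linearizations of $f_2$ at $x_0,\dots,x_k$, with slopes $g_j^{(2)}$ and errors $\alpha_j^{(2)}\ge0$ at $x_k$. Set

$$b_j(d)=(g_j^{(2)}-g_k^{(2)})^\top d-\alpha_j^{(2)},\qquad H=\check\varphi-\max_jb_j,\qquad \hat H=\max_i\,(\ell_i-b_{j_i}),$$

where each $j_i$ maximizes $b_j(\bar d)$. Then $H\le\check\varphi$, $H\le\hat H$ and $H(\bar d)=\hat H(\bar d)$. The alternative direction $\hat d$ minimizes $\hat H+\frac12\|\cdot\|^2$.

The parameters are $\theta,\eta,\varepsilon>0$ and $m,\sigma,\rho\in(0,1)$. A *line search with data $(d,v)$* tests

$$f(x_k+td)-f(x_k)\le mtv \tag{9}$$

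for $t=1,\sigma,\sigma^2,\dots$. It succeeds as soon as (9) holds. It fails when (9) is violated at a stepsize with $t\|d\|\le\eta$.

**Algorithm 1** (DCPCA [5])

0. Initialize both bundles with linearizations at $x_0$, and set $k=0$.
1. Solve (6). If $|\bar v|\le\theta$, return $x_k$.
2. If $\bar v\ge\rho H(\bar d)$, compute $\hat d$. If moreover $H(\hat d)<H(\bar d)$, run a line search with data $(\hat d,H(\hat d))$, and go to Step 4 if it succeeds.
3. Run a line search with data $(\bar d,H(\bar d))$. If it fails, repeat its last test with $v=\bar v$. Go to Step 4 if a test succeeded, and to Step 5 otherwise.
4. *Serious step.* Set $x_{k+1}=x_k+td$, and add linearizations at $x_{k+1}$ to both bundles. Delete the elements of $\mathcal B_1$ whose error at $x_{k+1}$ exceeds $\varepsilon$. Increase $k$ and go to Step 1.
5. *Null step.* Add a linearization of $f_1$ at $x_k+t\bar d$ to $\mathcal B_1$, where $t$ is the last stepsize tested. Go to Step 1.

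We count one *iteration* for each execution of Step 1. An iteration uses at most two quadratic programs, two line searches, and one new subgradient of each component.

## 5 Termination properties

Assumption A is in force throughout this section. Put

$$\tilde\theta=\min\{\theta,\ \sigma\eta\sqrt{\theta/2}\},\qquad c_m=\frac{16}{(1-m)^2}.$$

Note that $\tilde\theta=\theta$ when $\theta\le\sigma^2\eta^2/2$.

**Lemma 2** *Each serious step decreases $f$ by at least $m\tilde\theta$. The total length of the serious steps is at most $(\Delta/m)\sqrt{2/\theta}$.*

*Proof* Every pair $(d,v)$ tested in (9) satisfies $v\le\bar v<-\theta$ and $\|d\|^2\le2|v|$. For $d=\bar d$, the second inequality follows from (8). For $d=\hat d$, it follows from

$$H(\hat d)+\tfrac12\|\hat d\|^2\le\hat H(\hat d)+\tfrac12\|\hat d\|^2\le H(\bar d)+\tfrac12\|\bar d\|^2\le-w\le0. \tag{10}$$

The decrease in $f$ is at least $mt|v|$. If $t=1$, this exceeds $m\theta$. If $t<1$, then $t\|d\|>\sigma\eta$, so $t|v|\ge\sigma\eta\sqrt{|v|/2}\ge\tilde\theta$.

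Finally, $t\|d\|\le t|v|\sqrt{2/\theta}$. Summing over the serious steps proves the second assertion. □

The next lemma is the usual dimension-free estimate, in the form that we need; compare [2,11].

**Lemma 3** *The cut $\ell_+$ added in a null step satisfies $\ell_+(\bar d)-\bar v>(1-m)|\bar v|$. After $p\ge1$ consecutive null steps, the solution of (6) satisfies $|\bar v|\le c_mG^2/p$.*

*Proof* The failed test and (5) give $\ell_+(t\bar d)=\varphi(t\bar d)>mt\bar v$. Since $\ell_+(0)\le0$ and $t\le1$, it follows that $\ell_+(\bar d)>m\bar v$. This is the first assertion.

Write $\ell_+(d)=u_+^\top d-\alpha_+$, and note that $\|u_+-\bar u\|\le2G$. For $s\in[0,1]$, insert $(1-s)(\bar u,\bar\alpha)+s(u_+,\alpha_+)$ into the next problem (7). Its optimal value $w_+$ satisfies

$$w_+\le w-s\,(\ell_+(\bar d)-\bar v)+2s^2G^2\le w-s(1-m)w+2s^2G^2.$$

The choice $s=(1-m)w/(4G^2)$ is admissible by (8). It yields $w_+\le w-2w^2/(c_mG^2)$. Hence each null step increases $1/w$ by at least $2/(c_mG^2)$, unless $w$ becomes zero. The second assertion follows from $|\bar v|\le2w$. □

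We can now prove the main result.

**Theorem 1** *Under Assumption A, Algorithm 1 makes at most $\Delta/(m\tilde\theta)$ serious steps. The number of consecutive null steps never exceeds*

$$N^*=\min\left\{\Big\lceil\frac{c_mG^2}{\theta}\Big\rceil,\ \ \Big\lceil\frac{c_mG^2}{\eta^2}\Big\rceil+C_n\log^{n+1}\Big(2+\frac{G^2}{(1-m)\theta}\Big)\right\},$$

*where $C_n$ depends only on $n$. Consequently, whichever subgradients are supplied, the algorithm returns a $\theta$-critical point within*

$$\Big(1+\frac{\Delta}{m\tilde\theta}\Big)(1+N^*)$$

*iterations.*

*Proof* Lemma 2 bounds the number of serious steps, and Lemma 3 gives the first term of the minimum. It remains to prove the second.

Consider a sequence of consecutive null steps, and set aside the first $\lceil c_mG^2/\eta^2\rceil$ of them. At every remaining step, Lemma 3 and (8) give $\|\bar d\|\le\eta$. The line search along $\bar d$ therefore ends at $t=1$, and the new cut agrees with $\varphi$ at $\bar d$. No cut is deleted during null steps.

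The remaining steps, numbered $1,\dots,N$, thus form a process of the type studied in Sect. 3. Here $\psi=\frac12\|\cdot\|^2$, and the cuts already in the bundle form the initial family. Lemma 3 and the failed stopping test give

$$h_i>(1-m)\theta .$$

Let $u$ be the slope of the cut taken at the current iterate. For $1\le r\le N$ we have $\|u_r\|\le G$ and, by (8),

$$0\le\alpha_r=u_r^\top d_r-\varphi(d_r)\le(u_r-u)^\top d_r\le2G^2 .$$

Using (8) again, we obtain

$$|\ell_r(d_i)-v_i|\le\|u_r\|\,\|d_i\|+\alpha_r+|v_i|\le4G^2 .$$

Proposition 1, with $\Lambda=\max\{1,4G^2/((1-m)\theta)\}$, completes the proof. □

Next we compare Algorithm 1 with arbitrary methods. We use the following result of Ou [17]. Fix $n\ge6$, and consider functions on $\mathbb R^n$ with $1$-Lipschitz gradient and initial optimality gap at most $1$. Any randomized method that finds a point with $\|\nabla f\|\le\gamma$ on this class needs, in worst-case expectation, $\gamma^{-2}$ value-and-gradient queries up to a polylogarithmic factor.

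**Corollary 1** *Fix $n\ge6$ and all parameters except $\theta$. Consider the problems (1) that satisfy Assumption A with $\Delta=1$ and $G=2+\eta$, and whose component subgradients have norm at most $2+\|x-x_0\|$ at every $x\in S_0$. On this class, Algorithm 1 uses $O(\theta^{-1}\log^{n+2}(1/\theta))$ value and subgradient evaluations as $\theta\to0$. Every randomized method that always returns a $\theta$-critical point needs $\theta^{-1}$ evaluations in worst-case expectation, up to a polylogarithmic factor.*

*Proof* By Lemma 2, the subgradients computed at the iterates $x_k$ are bounded by some $L=O(\theta^{-1/2})$. The cut at $x_k$ gives $\hat H(d)\ge-2L\|d\|$, so (10) implies $\|\hat d\|\le4L$. Also $\|\bar d\|\le G$. Each line search therefore needs $O(\log(1/\theta))$ values, and Theorem 1 gives the upper bound.

For the lower bound, let $f$ belong to Ou's class. Put $f_1=\frac12\|\cdot-x_0\|^2$ and $f_2=f_1-f$. Both functions are convex, and $\|\nabla f\|\le\sqrt2$ on $S_0$. The problem thus belongs to the stated class. The set $\partial_\alpha f_1(x)$ is the ball of radius $\sqrt{2\alpha}$ about $x-x_0$. Hence a $\theta$-critical point satisfies

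$$\|\nabla f(x)\|\le\|g^{(1)}-g^{(2)}\|+\sqrt{2\alpha}\le\sqrt{3\theta}.$$

Ou's result with $\gamma=\sqrt{3\theta}$ finishes the proof. □

Theorem 1 also has a consequence for convex problems. Under quadratic growth, the dimension-free bounds of [2,3] for nonsmooth functions are polynomial in the inverse accuracy. In fixed dimension we obtain the following.

**Corollary 2** *Let Assumption A hold with $f_2=0$. Suppose that $f$ attains its minimum and that $f(x)-\min f\ge\mu\operatorname{dist}(x,\arg\min f)^2$ on $S_0$, for some $\mu>0$. With all data other than $\theta$ fixed, Algorithm 1 stops within $O(\log^{n+2}(1/\theta))$ iterations as $\theta\to0$.*

*Proof* Put $E_k=f(x_k)-\min f$ and $s=\min\{1,\mu\}$. Let $x^*$ be the minimizer closest to $x_k$. Evaluating the objective of (6) at $s(x^*-x_k)$ gives $w\ge sE_k/2$.

Since $H=\check\varphi$, only the direction $\bar d$ is used, and every accepted stepsize is at least $t_0=\min\{1,\sigma\eta/G\}$. Thus $E_{k+1}\le(1-mt_0s/2)E_k$. A serious step requires $E_k\ge m\tilde\theta$, so there are $O(\log(1/\theta))$ serious steps. Now apply the null-step bound of Theorem 1. □

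## 6 Worst-case instances

We show that all $n+1$ logarithmic factors can occur before every serious step. A counter with $n$ digits supplies $n$ of the factors. A sequence of oscillating trial points, each carrying a small copy of the counter, supplies the last one.

Coordinates of the vectors $x$, $d$ and $\xi$ are written as superscripts in brackets. Constants in $O(1)$ depend only on $n$.

**Lemma 4** *Let $q\ge3$ be an integer and $0<\delta\le\frac12$. There are affine functions $e_1,\dots,e_N$ on $\mathbb R^n$, with $N\ge q^n$ and coefficients bounded by $(2^q/\delta)^{O(1)}$, that have the following properties. For $1\le k\le N+1$, let $\xi_k$ be the point of least norm in $\{\xi: e_j(\xi)\le0 \text{ for } j<k\}$.*

1. *$\|\xi_k\|\le2$ for all $k$.*
2. *For $k\le N$, we have $e_k(\xi_k)\ge1$, and $e_k(\xi_k)>e_j(\xi_k)$ for all $j\ne k$.*
3. *If $\xi^{[1]}\ge2+\delta\|\xi\|$, then $e_j(\xi)\le-1$ for all $j$.*
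4. *For every $S\ge8$, the point $\xi_k$ minimizes $\frac12\|\xi\|^2+S\max\{0,e_1(\xi),\dots,e_{k-1}(\xi)\}$.*

*Proof* **The constraints.** Put $C=q+1$, and consider words of length at most $n$ over the alphabet $\{0,\dots,q\}$. Define

$$Y(\emptyset)=0,\qquad Y(\pi j)=CY(\pi)^2+j .$$

Distinct words of equal length receive distinct nonnegative integers. The largest value is $\bar Y=Y(q\cdots q)=q^{O(1)}$.

For $y\in\mathbb R^n$ put $y_0=0$. To a word $\pi j$ of length $i$ we attach the affine function

$$r_{\pi j}(y)=Cy_{i-1}^2-C\big(y_{i-1}-Y(\pi)\big)^2+j-y_i, \tag{11}$$

which we call a constraint of *level* $i$. The inequality $r_{\pi j}\le0$ bounds $y_i$ from below by a nondecreasing function of $y_{i-1}$. We list the nonempty words lexicographically, with each word preceding its extensions. Their number is $N\ge q^n$.

Let $\omega_i=(2C\bar Y+1)^{i-1}$. Every constraint decreases at rate at least $1$ along the vector $\omega$. For a small $\kappa\in(0,1)$, change variables by

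$$\xi^{[1]}=1+\kappa^3y_1,\qquad \xi^{[i]}=\kappa^2\big(y_i+\omega_i(q-y_1)\big)\quad(i\ge2).$$

**The points of least norm.** Impose an initial segment of the list. If it is empty, the point of least norm is $\xi=0$. Otherwise, the levels represented in the segment are $1,\dots,l$ for some $l$. For $i=1,\dots,l$ in turn, give $y_i$ the least value permitted by the imposed constraints of level $i$. For $i>l$, choose $y_i$ so that $\xi^{[i]}=0$.

For $i\le l$, the all-zero word and (11) give $0\le y_i\le Cy_{i-1}^2+q$. Hence $y_1\le q$ and $y_i\le\bar Y$. By monotonicity, every feasible point $y'$ satisfies $y_i'\ge y_i$ for $i\le l$.

At the constructed point, the partial derivative of $\frac12\|\xi\|^2$ with respect to $y_i$ is nonnegative for $2\le i\le l$ and zero for $i>l$. For $i=1$ it is at least $\kappa^3-\kappa^4q^{O(1)}$. Take $\kappa=\delta q^{-O(1)}$ small enough that this is positive and that $\|\xi\|\le2$. By convexity, the constructed point has least norm. This proves property 1.

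**The next constraint.** Suppose that the next word in the list is $\pi j$, of length $i$. We use the following consequence of (11). When $y_{l-1}=Y(\pi')$ for a word $\pi'$ of length $l-1$, the constraint $\pi'j'$ gives the lower bound $Cy_{l-1}^2+j'$ on $y_l$. A constraint of level $l$ with any other prefix gives a lower bound of at most $Cy_{l-1}^2-1$. By induction, $y_1,\dots,y_{i-1}$ are the $Y$-values of the prefixes of $\pi$.

If $j=0$, no imposed constraint of level $i$ has prefix $\pi$, and so $r_{\pi0}(y)\ge1$. This includes the case where level $i$ is not yet represented: then $Y(\pi)=0$, and $y_i$ equals $-\kappa^{-3}$ for $i=1$ and $-\omega_iq$ for $i\ge2$. The other constraints of level $i$ ending in $0$ have smaller values than $r_{\pi0}$. Those of lower level ending in $0$ are nonpositive.

If $j\ge1$, the last imposed word is $\pi\,(j-1)\,q\cdots q$, of length $n$. The same induction shows that all coordinates of $y$ are the $Y$-values of its prefixes. A constraint is positive exactly when its word is obtained from one of these prefixes by increasing the last digit, and its value equals the increase. Thus $r_{\pi j}(y)=1$, no constraint of level above $i$ is positive, and no constraint ending in $0$ is positive.

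**The weights.** Choose $\Omega=(2^q/\delta)^{O(1)}$ larger than $3^{nq}$ times the largest absolute value of a constraint at the points $\xi_k$. Multiply a constraint of level $l$ with last digit $j$ by

$$\Omega^{\,n+1-l}\ \text{ if } j=0,\qquad\qquad 3^{\,lq-j}\ \text{ if } j\ge1.$$

The weighted constraints, in the order of the list, are $e_1,\dots,e_N$. All weights are at least $1$.

When the next word ends in $0$, property 2 follows from the choice of $\Omega$. When it has length $i$ and ends in $j\ge1$, its weighted value is $3^{iq-j}$. The other positive values at level $i$ are $s\,3^{1-s}3^{iq-j}$ with $s\ge2$. Those at lower levels are at most $3^{(i-1)q-1}$. All of these are smaller, so property 2 holds again.

Finally, write $y=y_1\omega+y'$, where $y_1'=0$ and $y_i'=\xi^{[i]}/\kappa^2-\omega_iq$ for $i\ge2$. For $y_1\ge0$, every unweighted constraint is at most

$$-y_1+q^{O(1)}\big(1+\|\xi\|/\kappa^2\big).$$

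Under the hypothesis of property 3, we have $y_1\ge(1+\delta\|\xi\|)/\kappa^3$. The last display is then at most $-1$, provided $\kappa=\delta q^{-O(1)}$ was chosen small enough. This proves property 3.

In particular, every $e_j$ is at most $-1$ at $(4,0,\dots,0)$. Evaluating the Lagrangian of the problem $\min\{\frac12\|\xi\|^2: e_j(\xi)\le0,\ j<k\}$ at this point shows that its optimal multipliers have sum at most $8$. Property 4 follows. □

We now define the oscillating sequence. Let $n\ge3$, and regard $\mathbb R^3$ as the span of the first three coordinates. For $2\le a\le q+1$ put $s_a=(-4)^{q+1-a}$, and let $W=16s_2^2$. Define the points

$$p_0=0,\qquad p_1=(\tfrac12,s_2,W),\qquad p_2=(\tfrac12,s_2,1),$$

$$p_a=(\tfrac12,s_a,\tfrac12)\quad(3\le a\le q),\qquad p_{q+1}=(1,1,1).$$

Put $\beta_0=0$, $\beta_a=s_a^2/8$ for $2\le a<q$, and $\beta_q=\frac32$. For $0\le a\le q$ define

$$\chi_a(d)=-p_{a+1}^\top d-\beta_a\quad(a\ne1),\qquad \chi_1(d)=\chi_0(d)+2W(d^{[3]}-1).$$

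Fix an integer $K\ge1$, and write each index $0\le i\le I:=K(q+1)$ as $i=k(q+1)+a$ with $0\le a\le q$. For a parameter $\Gamma>0$, set

$$X_i=kp_{q+1}+p_a,\qquad A_k(x)=\sum_{j=1}^k\big(\Gamma(x^{[1]}-j)+2\big),$$

$$P_i(x)=A_k(x)-\tfrac{11}2k+\chi_a(x-kp_{q+1}).$$

We call a quantity *moderate* if its absolute value is at most $(K2^q)^{O(1)}$.

**Lemma 5** *For a sufficiently large moderate $\Gamma$, the following statements hold, where $i=k(q+1)+a$.*

1. *At $X_i$, the function $P_i$ exceeds every other $P_j$, and $A_k$ exceeds every other $A_j$, by at least $1$.*
2. *At $X_{i+1}$, for $i<I$, the function $P_i$ exceeds $P_0,\dots,P_{i-1}$, and $A_k$ exceeds $A_0,\dots,A_{k-1}$, by at least $1$. The only exception is that $P_i=P_{i-1}$ there when $a=1$.*
3. *We have $\chi_a(p_{a+1})\le-\frac32$ for $0\le a\le q$, with $\chi_q(p_{q+1})=-\frac92$. Also $\chi_a(p_a)\ge\frac32$ for $1\le a\le q$.*

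*Proof* We first compare the functions $\chi_b$. At $p_0$, the value of $\chi_0$ is $0$ and all others are at most $-\frac32$. At $p_1$, we have $\chi_1\ge W^2/2$ and all others are negative. At $p_a$ with $a\ge2$, we have $\chi_1\le\chi_0\le-7s_2^2$, with $\chi_1(p_2)=\chi_0(p_2)$, while $\chi_b\ge-s_2^2$ for $b\ge2$.

For $3\le a\le q$ and $2\le b\le q$, direct substitution gives

$$\chi_b(p_a)=-\tfrac12+\tfrac18\big(s_a^2-(s_a-s_b)^2\big).$$

For $a=2$, the same formula holds with $-\frac34$ in place of $-\frac12$, as an equality if $b<q$ and as an upper bound if $b=q$. Distinct numbers $s_a,s_b$ in this range differ by at least $20$. Moreover, $|s_a-s_{a-1}|=5|s_a|$, whereas $|s_a-s_b|\ge15|s_a|$ for $2\le b\le a-2$.

At $p_{q+1}$, we have $\chi_q=-\frac92$ and $\chi_b=-1+s_b/4-s_b^2/8\le-29$ for $2\le b<q$. Together with the identity $\chi_a(p_{a+1})=-\|p_{a+1}\|^2-\beta_a$ for $a\ne1$, these estimates prove statement 3 and all comparisons within one value of $k$.

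At $x^{[1]}=k+\frac12$, the function $A_k$ exceeds every other $A_j$ by at least $\Gamma/2-2$. At $x^{[1]}=k\ge1$, the same holds except that $A_k=A_{k-1}+2$. The remaining terms of the $P_j$ are moderate at all points $X_i$ and do not involve $\Gamma$. A large moderate $\Gamma$ therefore settles every comparison between different values of $k$, except between $k-1$ and $k$ at $X_{k(q+1)}$. There the margin is $2-\frac{11}2+\frac92=1$. □

**Theorem 2** *For every $n\ge3$ there is a constant $c>0$ with the following property. Take any parameters of Algorithm 1 and any $G>0$ such that*

$$\Lambda:=\min\{G^2,\eta^2,\varepsilon\}/\theta\ge1/c,$$

*and let $K$ be an integer with $1\le K\le\Lambda^c$. There is a problem (1) with bounded $S_0$, satisfying Assumption A with this $G$ and with $\Delta=7K\theta$, on which Algorithm 1 makes at least $K$ serious steps. Each of the first $K$ serious steps is immediately preceded by at least $c\log^{n+1}\Lambda$ null steps, whichever subgradients are supplied.*

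*Proof* We first work with $\theta=1$ and with $\eta,\varepsilon$ sufficiently large. At the end we rescale and choose $q$.

**Placing the counters.** Call $i=k(q+1)+a$ a *site* if $i\ge1$ and $a\notin\{1,2\}$. At a site, $X_i^{[3]}=X_i^{[1]}$. At every index, $X_i^{[3]}\ge X_i^{[1]}$.

Let $X_i'\in\mathbb R^2$ consist of the first two coordinates of $X_i$. For a small $\tau>0$, obtain $\tilde X_i$ by adding $\tau\|X_i'\|^2$ to the third coordinate of $X_i$. For a site $i$, put $\nu_i=(-1-2\tau X_i^{[1]},-2\tau X_i^{[2]},1)$. For every $j\ne i$,

$$\nu_i^\top(\tilde X_j-\tilde X_i)=X_j^{[3]}-X_j^{[1]}+\tau\|X_j'-X_i'\|^2\ge\tau/4. \tag{12}$$

We take $\tau\le1$ small enough that $\|\nu_i\|\le2$.

Let $r=\tau/200$, and let $U_j$ be the ball of radius $5r$ about $\tilde X_j$. Let $D$ be the diameter of the set $\{\tilde X_j\}$. Apply Lemma 4 with $\delta=r/(D+1)$. For a site $i$, choose an orthogonal matrix $R_i$ with first column $\nu_i/\|\nu_i\|$, and define

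$$O_i=\tilde X_i-rR_i\xi_{N+1},\qquad \Xi_i(x)=R_i^\top(x-O_i)/r .$$

For the other indices, put $O_i=\tilde X_i$.

For a site $i$, all points $O_i+rR_i\xi_l$ lie in the interior of $U_i$. If $x\in U_j$ with $j\ne i$, then (12) shows that $\xi=\Xi_i(x)$ satisfies $\xi^{[1]}\ge\tau/(8r)-7=18$. Also $\delta\|\xi\|\le1$. Property 3 of Lemma 4 gives

$$e_l(\Xi_i(x))\le-1\qquad\text{for all } l \text{ and all } x\in U_j,\ j\ne i. \tag{13}$$

**The components.** Put $c_k=\tilde X_{k(q+1)}$ and $\tilde P_I=P_I$. For $i<I$, define

$$\tilde P_i(x)=\begin{cases}A_k(x)-\frac{11}2k-\beta_a-(O_{i+1}-c_k)^\top(x-c_k),&a\ne1,\\[3pt] \tilde P_{i-1}(x)+2W\big(x^{[3]}-\tilde X_{i+1}^{[3]}\big),&a=1.\end{cases}$$

On $U_j$, the values of $\tilde P_i$ and $A_k$ differ from $P_i(X_j)$ and $A_k(X_j)$ by at most $\tau$ times a moderate number. Fix $\tau$, with $1/\tau$ moderate, so that all these differences are at most $\frac1{10}$. The strict comparisons of Lemma 5 then persist throughout the corresponding balls.

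Let $V$ be the maximum of all $|\tilde P_i|$ and $|A_k|$ on $\bigcup_jU_j$, and put $S=10+4V$. The *counter pieces* of a site $i$ are

$$E_{i,l}=\tilde P_{i-1}+S\,e_l\circ\Xi_i,\qquad 1\le l\le N.$$

Let $B$ be a ball of moderate radius containing every $U_j$. Set $x_0=0$ and

$$f_2=\max_{0\le k\le K}A_k,\qquad f_1=\max\Big\{\max_i\tilde P_i,\ \max_{i,l}E_{i,l},\ f_2-7K+\operatorname{dist}(\cdot,B)\Big\}.$$

Both components are convex. By (13), a counter piece $E_{i,l}$ lies strictly below $\tilde P_{i-1}$ on every $U_j$ with $j\ne i$. The last term in $f_1$ is inactive on each $U_j$, because there $\tilde P_j-f_2\ge-\frac{11}2K-\frac15>-7K$.

We have $f(0)=0$ and $f\ge-7K+\operatorname{dist}(\cdot,B)$. Hence $S_0$ is bounded and the initial gap is at most $7K$.

**The run.** We prove by induction on $i=k(q+1)+a$ that the algorithm reaches the following state:

- the current iterate is $c_k$;
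- $\mathcal B_2$ consists of $A_0,\dots,A_k$;
- $\mathcal B_1$ consists of $\tilde P_0,\dots,\tilde P_i$ and the counter pieces of all sites up to $i$.

The state $i=0$ is the initialization. Suppose that the state $i<I$ has been reached. We write (6) in the variable $x=c_k+d$, and call its solution the trial point. By convexity, a local minimizer in the interior of $U_{i+1}$ is the trial point. Statement 2 of Lemma 5 and (13) identify the objective on $U_{i+1}$, up to an additive constant, as follows.

If $a=0$, the objective is $\frac12\|x-\tilde X_{i+1}\|^2$. The trial point is $\tilde X_{i+1}$.

If $a=1$, the objective is

$$\tfrac12\|x-\tilde X_i\|^2+2W\max\{0,\ x^{[3]}-\tilde X_{i+1}^{[3]}\}.$$

Since $\tilde X_i-\tilde X_{i+1}=(0,0,W-1)$, the trial point is again $\tilde X_{i+1}$.

If $a\ge2$, then $i+1$ is a site. Suppose that its first $l-1$ counter pieces have been added. In the variable $\xi=\Xi_{i+1}(x)$, the objective is

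$$\tfrac12r^2\|\xi\|^2+S\max\{0,e_1(\xi),\dots,e_{l-1}(\xi)\}.$$

By property 4 of Lemma 4, the trial point corresponds to $\xi_l$.

In all three cases, $\bar v$ is within $\frac25$ of $\chi_a(p_{a+1})\le-\frac32$, so the algorithm does not stop. The largest element of $\mathcal B_2$ at the trial point is $A_k$. Hence $H(\bar d)=\bar v$, and Step 2 computes no alternative direction. Since $\eta$ is large, only $t=1$ is tested.

In the case $a\ge2$ with $l\le N$, property 2 of Lemma 4 and the choice of $S$ show that $E_{i+1,l}$ is the only active piece of $f_1$ at the trial point. They also show that $f$ exceeds $f(c_k)$ there. A null step therefore adds exactly this piece. After $N$ such steps, the trial point is $\tilde X_{i+1}$.

At $\tilde X_{i+1}$, any counter pieces of the index $i+1$ are at most $\tilde P_i$. By statement 1 of Lemma 5, the only active piece of $f_1$ is $\tilde P_{i+1}$.

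- If $a<q$, the change in $f$ is at least $\frac32-\frac25>0$. A null step adds $\tilde P_{i+1}$.
- If $a=q$, the change is at most $-\frac{11}2+\frac25<\bar v<m\bar v$. A serious step moves to $c_{k+1}$ and adds $\tilde P_{i+1}$ and $A_{k+1}$. No cut is deleted, since $\varepsilon$ is large.

This completes the induction. There are $q-1$ sites for each of the $K$ serious steps. Each of these steps is thus preceded by at least $(q-1)q^n$ consecutive null steps.

**Scaling.** The global Lipschitz constants of $f_1$ and $f_2$ are moderate. So are the lengths $\|\bar d\|$ and the linearization errors in this part of the run. Let $Z=(K2^q)^{C'}$ bound all of them, where $C'\ge1$ depends only on $n$.

Replace each component by $x\mapsto\theta f_i(x/\sqrt\theta)$. Directions and subgradients are multiplied by $\sqrt\theta$, while values and errors are multiplied by $\theta$. If $4Z^2\le\Lambda$, then every direction has length at most $\eta$, every error is at most $\varepsilon$, and Assumption A holds with $G$ and $\Delta=7K\theta$. The run above is then a run with the prescribed parameters.

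For $K\le\Lambda^{1/(8C')}$, take $q=\lfloor(\log_2\Lambda)/(8C')\rfloor$. Then $Z\le\Lambda^{1/4}$. For large $\Lambda$ we have $q\ge3$ and $4Z^2\le\Lambda$, and $(q-1)q^n$ is at least a constant multiple of $\log^{n+1}\Lambda$. □

*Remark 2* Fix $n\ge3$, $G$ and all parameters other than $\theta$. Apply Theorem 2 with $K=\lfloor\Delta/(7\theta)\rfloor$. Together with Theorem 1, it shows that for small $\theta$ and $7\theta\le\Delta\le\theta^{1-c/2}$, the worst-case number of iterations of Algorithm 1 is

$$\Theta\Big(\frac\Delta\theta\,\log^{n+1}\frac1\theta\Big).$$

## 7 Conclusions

We have strengthened the finite termination theorem of [5] to an explicit iteration bound, for the same algorithm and under a weaker hypothesis. In fixed dimension, a sequence of null steps has length $O(\log^{n+1}(1/\theta))$, and this order is attained for every $n\ge3$. The proof relies on two facts: no cut is deleted during null steps, and the new cuts are eventually exact at the trial points. It therefore does not cover variants that aggregate cuts during null steps.

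Our constant $C_n$ is $\exp(O(n^2\log n))$, so the improvement concerns the dependence on $\theta$ for fixed $n$. We have not determined the best dependence on $n$ or the best exponent for $n\le2$. It also remains open whether the full logarithmic factor can occur at every serious step when $\Delta$ stays fixed as $\theta\to0$.
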